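# Random Probabilities Do Not Make Inference Easy: NP-Hardness on Worst-Case Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical proofs that inference in Bayesian networks is hard choose the probabilities with care. This leaves the hope that typical probabilities make reasoning tractable. This paper shows that they are not enough. Let only the graph and the set of observed variables be worst-case. Draw every row of every table independently from one law, and sample the evidence from the network itself. Suppose that the variables are binary and that the law is efficiently samplable, has finite second logarithmic moments, and is not a point mass. Then approximating the most probable explanation within an exponential factor is NP-hard under randomized reductions, even on two-layer graphs of bounded degree. If each finding is also flipped with an arbitrarily small fixed probability that the network does not model, the same is true of the probability of the evidence. It is then also NP-hard to estimate a posterior probability within any constant below 1/2. For particular asymmetric laws, explanation remains hard without evidence, or with three parents per node. Under a planted clique conjecture, and with logarithmically many parents, one state can hold almost all the posterior mass and still be hard to find.

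## 1 INTRODUCTION

A probabilistic model has exponentially many states, but they are far from equally important. Search-based methods of inference exploit this by looking for the most probable states and neglecting the others (Henrion, 1991; Poole, 1993). Druzdzel (1994) proposed a general justification for such methods. He treated the conditional probabilities as random quantities, argued that a small fraction of the states then carries most of the mass, and offered this as a basis for tractable approximate reasoning. The underlying question is whether inference is easy when the numbers in a model are typical.

The classical negative results do not answer it. Exact belief updating (Cooper, 1990), approximate belief updating (Dagum & Luby, 1993), and finding the most probable explanation (Shimony, 1994) are all NP-hard. The last remains hard to approximate with probabilities bounded away from zero and one (Abdelbar et al., 2000). These reductions, however, write a hard problem into the tables. So does the reduction of Chandrasekaran et al. (2008), in which the graph is given and the numbers are chosen.

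In this paper, I take the numbers and the findings out of the adversary's hands. The adversary draws a graph and says which variables will be observed. Afterwards, the tables are filled at random and a case is sampled from the resulting network. I show that the graph alone can encode an NP-hard problem, for every nondegenerate law of the entries that meets two mild regularity conditions. For explanation, the sampled case is used as it is. For belief updating, I need each finding to be misreported with some positive probability, however small.

The closest results that I know randomize less, or concern exact computation. Independent set remains hard with random vertex weights (Gamarnik et al., 2010), and several problems remain hard after random deletions (Reichman & Shinkar, 2015). In both cases the adversary still supplies the constraints. Gamarnik and Kızıldağ (2021) prove average-case hardness of a spin glass partition function by polynomial interpolation, which needs its exact value.

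Section 2 defines the random model and lists the tools. Section 3.1 proves the main theorem. Sections 3.2 and 3.3 treat the two kinds of tables in Druzdzel's examples, removing the evidence for one and reducing the number of parents to three for the other. Section 3.4 discusses the limits of these results. Section 4 gives an example in which a single state dominates the posterior distribution, and Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 NETWORKS WITH RANDOM NUMBERS

All variables are binary. A *design* is a directed acyclic graph on $N$ nodes, with a set of observed nodes and possibly a query node. It has *two layers* if every arc goes from a root to a leaf. A node's table has one *row* for each configuration of its parents. A row is a number $\theta$, which gives the outcomes the probabilities $\theta(1)=\theta$ and $\theta(0)=1-\theta$.

A law $\nu$ on $(0,1)$ is *admissible* if

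- it is not a point mass;
- $E\ln^2\theta$ and $E\ln^2(1-\theta)$ are finite;
- the first $b$ digits of a draw can be generated in time polynomial in $b$, with total variation error at most $2^{-b}$.

Examples are the uniform laws on $(0,1)$, on $\{0.1,0.9\}$, and on $(0,0.1)\cup(0.9,1)$. Under a point mass all variables are independent and inference is trivial.

Fix an admissible $\nu$ and a rational $\eta\in[0,1/2)$. A design becomes a random instance in three steps.

1. Draw all rows independently from $\nu$. They define a joint distribution $\Pr$.
2. Draw a *true state* from $\Pr$. Stars will mark its values.
3. Form the evidence $e$ from the true values of the observed nodes, flipping each independently with probability $\eta$.

An algorithm receives the design, $e$, and as many digits of the rows as it asks for. All queries refer to $\Pr$, which does not account for the flips.

Suppose that a randomized polynomial-time algorithm solves a task with probability at least $4/5$ on every design in some class, the probability being over steps 1–3 and its own coins. If this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, I will call the task *NP-hard with random numbers* on that class.

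The reductions in Section 3 carry out steps 1–3 themselves, so they know the true state. Their networks have $O(N)$ rows. By Markov's inequality, with probability tending to one all entries exceed $\exp(-N)$. Polynomially many digits therefore suffice, and I will not mention rounding again.

### 2.2 THE USED ROW

Consider an observed leaf of a two-layer network, with reported value $e_j$. Call the row selected by the true values of its parents the *used row*. Condition on the tables and true values of the roots. Different leaves are then independent. The unused rows of a leaf are independent draws from $\nu$, independent also of its used row and of $e_j$. The used row and the event $e_j=i$ have joint law

$$\big(\eta+(1-2\eta)\theta(i)\big)\,\nu(d\theta). \tag{1}$$

Put

$$a_i=E\theta(i),\quad b_i=\eta+(1-2\eta)a_i,\quad \lambda_i=\frac{\operatorname{Var}\theta}{a_i^2},\quad \rho_i=\frac{(1-2\eta)a_i}{b_i}.$$

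The report is $i$ with probability $b_i$. Given this report, the ratio $\theta(i)/a_i$ has mean $1$ and variance $\lambda_i$ in an unused row. In the used row it has mean $1+\rho_i\lambda_i$. Note that $\rho_i<1$ when $\eta>0$.

### 2.3 FOUR STANDARD TOOLS

Write $\alpha(H)$ for the size of a largest independent set of a graph $H$.

**(A)** There are constants $\Delta_0$ and $0<\omega<\alpha_0<1$ with the following property. For graphs with $n$ vertices and degrees at most $\Delta_0$, it is NP-hard to distinguish the *low case* $\alpha(H)\le(\alpha_0-\omega)n$ from the *high case* $\alpha(H)\ge(\alpha_0+\omega)n$ (Papadimitriou & Yannakakis, 1991; Arora et al., 1998).

**(B)** Fix $\zeta>0$. Between two sets of at most $2n$ vertices, one can build in polynomial time a bipartite multigraph of bounded degree in which any two sets of size at least $\zeta n$, on opposite sides, are joined by more than $4n$ edges. This follows from the mixing lemma applied to a power of an explicit expander (Hoory et al., 2006).

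**(C)** The maximum of $K$ centered, jointly Gaussian variables of variance at most $v$ has mean at most $\sqrt{2v\ln K}$. For independent variables of variance $v$, this is asymptotically exact as $K\to\infty$. The maximum deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2v)$ (Boucheron et al., 2013).

**(D)** If random vectors of fixed dimension converge in distribution and have bounded second moments, they can be coupled with the limit so that the expected distance tends to zero.

## 3 HARDNESS OF INFERENCE

### 3.1 ARBITRARY ADMISSIBLE LAWS

**Theorem 1** *Let $\nu$ be admissible, let $\eta\in[0,1/2)$ be rational, and let $0<\varepsilon<1/2$. There are constants $c>0$ and $d$ such that each of the following tasks is NP-hard with random numbers on two-layer designs with all degrees at most $d$.*

*(a) Estimating $\max_x\Pr(x,e)$ within a factor $2^{cN}$, where $x$ ranges over assignments to all unobserved nodes. The same holds for finding an $x$ within this factor of the maximum.*

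*(b) If $\eta>0$, estimating $\Pr(e)$ within a factor $2^{cN}$.*

*(c) If $\eta>0$, estimating $\Pr(Y=1\mid e)$ for the query node $Y$ within additive error $1/2-\varepsilon$.*

The proof gives each vertex of $H$ a block of roots. Evidence rewards a block for taking its true value. Each edge of $H$ adds a score that is pure noise. A block that gives up its reward has many other values to try and can profit from this noise. Two adjacent blocks that both do so profit less, because they share an edge. The best set of blocks to change is therefore essentially a largest independent set.

#### 3.1.1 Rewards and Noise

Some roots will be called *core* roots. A *gadget* on a set $S$ of core roots consists of private roots and private leaves, whose parents lie in $S$ or among the private roots.

For $y\in\{0,1\}^S$, multiply the gadget's table entries with $S$ set to $y$ and the observed leaves set to their reports. Then maximize (*max mode*) or sum (*sum mode*) over the gadget's unobserved nodes. The logarithm of the result is the *score* $\phi(y)$. For an assignment $x$ to the core, put

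$$W(x)=\sum_{\text{core roots }j}\ln\theta_j(x_j)+\sum_{\text{gadgets}}\phi(x_S).$$

In sum mode, $W(x)=\ln\Pr(x,e)$. In max mode, $W(x)$ is the log probability of the best state that extends $x$ and $e$.

Given the true values $x^*$ of the core, the scores are independent. Up to relabeling its arguments, the law of a score does not depend on $y^*=x_S^*$. Write $\operatorname{osc}f=\max f-\min f$, so that terms independent of $y$ can be ignored.

**Lemma 1 (reward)** *Fix $S$. There is a constant $C$ such that for every $\tau\ge1$ some gadget satisfies, in both modes,*
$$E\operatorname{osc}(\phi-\tau\mathbf 1_{y^*})\le C\sqrt\tau .$$

*Proof.* By (1), an observed leaf with parents $S$ has the same expected score at all $y\ne y^*$. At $y^*$ its expected score is larger by
$$\gamma=(1-2\eta)\sum_{i=0,1}\operatorname{Cov}\big(\theta(i),\ln\theta(i)\big)>0.$$
Take $\lceil\tau/\gamma\rceil$ such leaves. Each $\phi(y)$ then has variance $O(\tau)$. ∎

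Noise is harder to obtain, because every observed leaf points toward the truth.

**Lemma 2 (noise)** *Fix $S$ and $\kappa>0$. Work in max mode, or in sum mode with $\eta>0$. For every sufficiently large $\tau$ there is a gadget whose score can be coupled, given $y^*$, with independent standard Gaussians $g(y)$ so that*
$$E\operatorname{osc}(\phi-\tau g)\le\kappa\tau .$$

*Proof in max mode.* An unobserved leaf with parents $S$ has score $\ln\max(\theta,1-\theta)$, independently for each $y$. If this variable has variance $v>0$, take $\lceil\tau^2/v\rceil$ such leaves. The central limit theorem and (D) give the claim.

Otherwise $\theta$ takes exactly two values, $\delta$ and $1-\delta$, with $\delta<1/2$. Put $h=\ln((1-\delta)/\delta)$. Let a *cell* consist of $L$ private roots $z$ and one observed leaf with parents $S$ and $z$. Moving $z$ away from its most probable value $z^\circ$ costs at least $h$ and gains at most $h$. Up to a constant, the cell's score is therefore $\ln\theta^{y,z^\circ}(e_j)$, where the superscript names the row.

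Except with probability $(1-\delta)^L$ we have $z^*\ne z^\circ$, and then all these rows are unused. Condition on this event and subtract from the score its mean given $e_j$, which does not depend on $y$. The resulting vector has mean zero and covariance $vI$, where $v=\operatorname{Var}\ln\theta=\operatorname{Var}\ln(1-\theta)>0$. Its law does not depend on $L$.

Take $m=\lceil\tau^2/v\rceil$ cells and argue as before. The cells with $z^*=z^\circ$ add an expected error of at most $2mh(1-\delta)^L$, which is negligible for large $L$.

*Proof in sum mode.* The idea is that flips damp interactions of high order, as in the theory of noise sensitivity (Benjamini et al., 1999). Let a cell consist of $L$ private roots $z$, with joint prior $\pi$, and $r$ observed leaves, each with parents $S$ and $z$. Up to a constant, its score is $\ln(1+\xi(y))$, where
$$\xi(y)=\sum_z\pi(z)\big(U(y,z)-1\big),\qquad U(y,z)=\prod_{j=1}^r\frac{\theta_j^{y,z}(e_j)}{a_{e_j}}.$$

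By Section 2.2, the reports are independent of each other and of $(\pi,z^*)$. Given $\pi$, $z^*$ and the reports, the variables $U(y,z)$ are independent and bounded. All except $U(y^*,z^*)$ have mean $1$, and their variance, averaged over the reports, is
$$V=\Big(1+\sum_i b_i\lambda_i\Big)^r-1.$$
The mean of $U(y^*,z^*)-1$, averaged over the reports, is
$$V'=\Big(1+\sum_i b_i\rho_i\lambda_i\Big)^r-1.$$
Since $\rho_i<1$, we can fix $r$ so that $\tau V'/V<\kappa$. Now let $L\to\infty$. Constants below may depend on $r$.

Write $\|\pi\|^2=\sum_z\pi(z)^2$ and $Q=\theta^2+(1-\theta)^2$. Since $Q<1$,
$$s:=E\|\pi\|^2=(EQ)^L\to0,\qquad E\|\pi\|^3=(EQ^{3/2})^L=o(s).$$
As $z^*$ is drawn from $\pi$, we have $E\pi(z^*)=s$ and $E\pi(z^*)^2\le E\|\pi\|^3$. Hence
$$E\xi(y)=sV'\,\mathbf 1[y=y^*],\qquad E\,\xi(y)\xi(y')=sV\,\mathbf 1[y=y']+o(s). \tag{2}$$
The conditional mean of $\xi(y)$ is $O(\pi(z^*))=O(\|\pi\|)$. Hoeffding's inequality thus gives
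$$E\big[\,|\xi(y)|^p\mid\pi\big]\le C\|\pi\|^p\qquad(1\le p\le6). \tag{3}$$

Next consider the remainder $R=\ln(1+\xi)-\xi+\xi^2/2$. If $\xi\ge-1/2$, then $|R|\le|\xi|^3$. If $\xi<-1/2$, Jensen's inequality gives
$$|R|\le-\ln(1+\xi)\le\sum_z\pi(z)\,|\ln U(y,z)|.$$
Given $\pi$, the last sum has bounded second moment, by admissibility. By (3), the event $\xi<-1/2$ has conditional probability $O(\|\pi\|^6)$. The Cauchy–Schwarz inequality now yields $E|R|=O(E\|\pi\|^3)=o(s)$.

Take $\lceil\tau^2/(sV)\rceil$ cells and add their scores. The sum of the remainders tends to zero in mean. By (2) and (3), for every $y$ the sum of the $\xi(y)^2$ has mean tending to $\tau^2$ and variance tending to zero. It contributes nothing to the limiting oscillation. Finally, (2), (3) and Liapounov's central limit theorem show that the sum of the vectors $\xi$ converges in distribution to
$$\tau g+\tau^2\frac{V'}{V}\mathbf 1_{y^*},$$
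with bounded second moments. The second term has oscillation below $\kappa\tau$. By (D), a sufficiently large $L$ completes the proof. ∎

I will call $\tau$ the *strength* of the gadgets in these lemmas.

#### 3.1.2 A Gaussian Objective

Let $H$ be a multigraph with $n$ vertices and degrees at most $\Delta$. For a vertex set $A$, let $i(A)$ count the edges inside $A$, and put
$$u(A)=|A|-i(A).$$
Deleting one endpoint of each such edge shows that $u(A)\le\alpha(H)$. Now add loops, not counted in $i(A)$, until every vertex belongs to exactly $\Delta$ edges.

Give each vertex $v$ a block of $k$ core roots, whose joint value $x_v$ ranges over $q=2^k$ possibilities. Let $x_f$ denote the values at the ends of an edge $f$. Define
$$A(x)=\{v:x_v\ne x_v^*\},\qquad \sigma=\sqrt{2\Delta/\ln q},$$
$$F(x)=\sigma\sum_f g_f(x_f)-(2\Delta-1)|A(x)|,$$
where all the $g_f(\cdot)$ are independent standard Gaussians. The first term is a nonhierarchical random energy model in the sense of Bolthausen and Kistler (2006).

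**Lemma 3** *For every $\Delta$ and $\beta>0$ there is a $q$ such that, with probability tending to one as $n\to\infty$, uniformly in $H$,*
$$F(x)\le u(A(x))+\beta n\ \text{ for all }x,\qquad \max F\ge\alpha(H)-\beta n,\qquad |F(x^*)|\le\beta n.$$

*Proof.* Let $M_A=\max\{F(x):A(x)=A\}$. This is a maximum over at most $q^{|A|}$ assignments. Exactly $\Delta|A|-i(A)$ edges meet $A$, and the other edges contribute a common term of mean zero. By (C) and the inequality $2\sqrt{ab}\le a+b$,
$$EM_A\le 2\sqrt{\Delta|A|\,\big(\Delta|A|-i(A)\big)}-(2\Delta-1)|A|\le u(A).$$

If $A$ is independent, its blocks can be optimized separately. Each contributes the maximum of $q-1$ independent Gaussians of variance $\sigma^2\Delta$, whose mean tends to $2\Delta$ as $q\to\infty$. Hence $EM_A\ge(1-\beta/2)|A|$ for large $q$.

Each $F(x)$ has variance at most $\sigma^2\Delta n$. By (C), the bound $|M_A-EM_A|\le2\sigma\sqrt\Delta\,n$ holds for all $2^n$ sets $A$, except with probability at most $2^{n+1}\exp(-2n)$. Take $q$ so large that $2\sigma\sqrt\Delta\le\beta/2$. The third claim is the case $A=\emptyset$. ∎

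#### 3.1.3 Explanations and the Probability of the Evidence

Attach to each block a reward gadget of strength $(2\Delta-1)\tau$. Attach to each edge, including the loops, a noise gadget of strength $\sigma\tau$. The parameters will not depend on $n$, so this design has two layers, bounded degrees and $N=O(n)$ nodes.

The oscillation of $W-\tau F$ is at most the sum of the gadget errors and of the absolute log odds of the core roots. By Lemmas 1 and 2, this sum has mean at most $\beta\tau n/2$ once $\kappa$ is small and $\tau$ is large. Its terms fall into finitely many families of independent, identically distributed variables. By the law of large numbers, the sum is at most $\beta\tau n$ with probability tending to one.

Put $D(x)=(W(x)-W(x^*))/\tau$. With probability tending to one, Lemma 3 then gives
$$D(x)\le u(A(x))+3\beta n\ \text{ for all }x,\qquad \max D\ge\alpha(H)-3\beta n. \tag{4}$$
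In particular, $|\max D-\alpha(H)|\le3\beta n$. We may also require that $\beta\tau>\ln(2q)$.

*Proof of Theorem 1(a) and (b).* Take $H$ from (A) and $\beta=\omega/6$. In max mode, the logarithm of the quantity in (a) is $W(x^*)+\tau\max D$. In sum mode, $\ln\Pr(e)$ exceeds $W(x^*)+\tau\max D$ by an amount between $0$ and $n\ln q\le\beta\tau n$.

The reduction can compute $W(x^*)$, because it knows $x^*$ and each gadget has constant size. Choose $c$ so that $cN\ln2\le\beta\tau n$. An estimate within a factor $2^{cN}$ then determines $\alpha(H)$ within $5\beta n<\omega n$. This decides (A) with probability at least $4/5-o(1)$. An approximately optimal explanation supplies such an estimate, since its probability can be evaluated. ∎

#### 3.1.4 Posterior Beliefs

*Proof of Theorem 1(c).* Work in sum mode. Fix a small $\zeta<\omega/2$, and extend the graph $H$ of (A) to a multigraph $H'$ with $n'\le4n$ vertices. Its left side consists of $H$ and a set $I$ of $n$ new vertices. Its right side is a set $J$ of $\lfloor(1+\alpha_0)n\rfloor$ new vertices. The only new edges join the two sides, as in (B). Apply the construction above to $H'$ with $\beta=\zeta/28$.

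For each $v\in I$, add one more core root $y_v$. Give it a reward gadget of strength $T$ on $(x_v,y_v)$ and a noise gadget of strength $T^{3/4}$ on $y_v$ alone. Given the blocks $x$, the posterior log odds of $y_v=y_v^*$ are
$$T\,\mathbf 1[x_v=x_v^*]+T^{3/4}\big(g(y_v^*)-g(1-y_v^*)\big),$$
up to an error whose maximum over $x$ has mean at most $\kappa T^{3/4}+O(\sqrt T)$. Let $y_v^\circ$ maximize $g$. It equals $y_v^*$ with probability exactly $1/2$. For small $\kappa$ and large $T$, the following holds with probability at least $1-\zeta$:

> (∗) For every $x$, the posterior of $y_v$ given $x$ puts mass at least $1-\zeta$ on $y_v^*$ if $v\notin A(x)$, and on $y_v^\circ$ if $v\in A(x)$.

Fix $T$ after $q$ and before $\tau$. The new terms of $W$ are then absorbed into the error bound of Section 3.1.3. Thus (4) holds for $H'$ and all assignments to the enlarged core.

Assignments with $D<\max D-\beta n'$ have total posterior mass at most $(2q)^{n'}\exp(-\beta\tau n')=o(1)$. By (4), the set $A=A(x)$ of any other assignment satisfies
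$$u(A)\ge\alpha(H')-7\beta n'\ge\alpha(H')-\zeta n>0. \tag{5}$$
By (B), such a set has fewer than $\zeta n$ vertices on at least one side. If that side is the left, then
$$u(A)\le|J|+\zeta n. \tag{6}$$
If it is the right, then
$$u(A)\le\alpha(H)+|A\cap I|+\zeta n. \tag{7}$$

In the high case, $\alpha(H')\ge\alpha(H)+n\ge|J|+\omega n$. Then (5) excludes (6), and (7) gives $|A\cap I|\ge(1-2\zeta)n$. In the low case, $\alpha(H')\ge|J|\ge\alpha(H)+n+\omega n-1$. Then (5) excludes (7) for large $n$, so $|A\cap I|<\zeta n$.

Choose $v\in I$ uniformly and make $y_v$ the query node. Apply (∗) and Markov's inequality. With probability $1-O(\sqrt\zeta)-o(1)$, the posterior of $y_v$ puts mass $1-O(\sqrt\zeta)$ on $y_v^*$ in the low case, and on $y_v^\circ$ in the high case. If $\zeta$ is small enough, an estimate with error at most $1/2-\varepsilon$ rounds to that value.

Up to terms $O(\sqrt\zeta)+o(1)$, the algorithm's rounded answer therefore equals $y_v^*$ with probability at least $4/5$ in the low case, and at most $1/2+1/5$ in the high case. Independent repetitions distinguish the two. ∎

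### 3.2 ASYMMETRIC LAWS WITHOUT EVIDENCE

Druzdzel's Figure 4 draws probabilities from $[0,0.1]$ and $[0.9,1]$. For such laws, even the top of the prior distribution is hard to find.

**Theorem 2** *Let $\nu$ be admissible. Suppose that $\theta$ is bounded away from $1/2$ and that $\max(\theta,1-\theta)$ is not constant. For some $c>0$, estimating the largest state probability within a factor $2^{cN}$ is NP-hard with random numbers on two-layer designs of bounded degree with no observed nodes.*

Here asymmetry takes the place of the reward gadget. Changing one root of a large block has a fixed price and offers many choices. A similar fixed price underlies the hardness of the covering radius of codes (Guruswami et al., 2005).

*Proof.* Let $h>0$ be the essential infimum of $|\ln(\theta/(1-\theta))|$. Let $w$ be the essential supremum of $\ln\max(\theta,1-\theta)$. The *loss* of a row is $w-\ln\max(\theta,1-\theta)$. It lies in $[0,\ln2]$ and has positive mean.

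Take $H$ from (A), and let $\mathrm{vc}=n-\alpha(H)$ be the size of its smallest vertex cover. Give each vertex a block of $M$ roots. Give each edge $R$ leaves, whose parents are its two blocks.

Call a root *moved* if it takes its less probable value. The *cost* of an assignment to the roots is the sum of the absolute log odds of the moved roots and the losses of the selected leaf rows. The largest log probability is a known quantity minus the minimum cost. I will show that, for any $\beta>0$, suitable $R$ and $M$ give
$$E\,\big|\text{minimum cost}-h\cdot\mathrm{vc}\big|=O(\beta n), \tag{8}$$
with a constant depending only on $h$ and $\Delta_0$. For small $\beta$ and $c$, Markov's inequality then reduces (A) to the task.

*Lower bound.* Call an edge *bad* if its leaves have total loss below $h$ when no root is moved. Choose $R$ so that this has probability at most $\beta$. Given any assignment, take the vertices with a moved root and one endpoint of each edge that they leave uncovered. This is a vertex cover. Hence the cost is at least $h(\mathrm{vc}-\#\text{bad edges})$.

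*Upper bound.* Order a smallest cover, and assign each edge to its last endpoint in the cover. Process the cover in order. At a vertex $v$, the other endpoints of its assigned edges already have their final values. These values are independent of the tables of $v$ and of its assigned edges.

Look for a single root of $v$ whose move costs at most $h+\beta$ and gives every leaf on the assigned edges a loss of at most $\beta/R$. Different moves select different rows. The $M$ candidates therefore succeed independently, with probability bounded below independently of $M$. For large $M$, all fail with probability at most $\beta/R$. In that event leave the block unchanged, at a cost of at most $\Delta_0R\ln2$. This proves (8). ∎

### 3.3 IDENTICAL ROWS AND THREE PARENTS

In Druzdzel's Figures 2 and 3, every row is a permutation of one pair, such as $(0.1,0.9)$. When the permutations are random, large tables are not needed.

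**Theorem 3** *Let $\nu$ be uniform on $\{\delta,1-\delta\}$, with $\delta\in(0,1/2)$ rational, and let $\eta=0$. For some $c>0$, task (a) of Theorem 1 is NP-hard with random numbers on designs with at most three parents and boundedly many children per node.*

*Proof.* The more probable value of each node is a uniformly random Boolean function of its parents. Call a departure from that value a *fault*. A state with $j$ faults has probability $\delta^j(1-\delta)^{N-j}$. The task is thus to estimate the least number of faults consistent with $e$.

*Construction.* Take $H$ from (A), and give each vertex $M$ roots. Give each edge $R$ complete ternary trees, each directed toward an observed output node. A tree has $t+t_0$ levels of three-parent nodes, where $3^{t_0}\ge2M$. Below them is a level of one-parent nodes, each reading one of the $2M$ roots of the edge. Call the top $t$ levels the *crown*, and let each subtree feeding the crown read all $2M$ roots.

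Let $Y(x)$ be the fault-free output of a tree when the roots are $x$. For fixed $x$, the inputs to the crown are independent fair bits. Let $p_t$ be the probability, given the crown, that it outputs $1$ on such bits. Call the tree *live* if $0<p_t<1$. Otherwise its crown is a constant function.

I need two facts. Their recursions are familiar from random Boolean networks (Derrida & Pomeau, 1986; Flyvbjerg, 1988).

*Fact 1. If $x$ and $x'$ differ on the roots of the edge, the covariance of $Y(x)$ and $Y(x')$ given the crown is nonnegative, and its mean tends to zero as $t\to\infty$.*

Each input to the crown disagrees between $x$ and $x'$, independently, with a probability $d_j$ between $d_0=2^{-t_0-1}$ and $1/2$. In terms of the crown's Fourier coefficients, the covariance is $\sum_{S\ne\emptyset}\hat Y(S)^2\prod_{j\in S}(1-2d_j)$. It is nonnegative, and is largest when all $d_j=d_0$.

A level of random functions changes a disagreement probability $d$ into $\psi(d)=(1-(1-d)^3)/2$. The mean covariance is therefore at most $(\psi^t(1/2)-\psi^t(d_0))/2$, where $\psi^t$ is the $t$-fold iterate. The map $\psi$ is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=3/2$. Both iterates converge to its positive fixed point $d_*$.

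*Fact 2. The probability $l_t$ of being live decreases to a positive limit $l$. Moreover, the probability that $0<\min(p_t,1-p_t)<\zeta$ tends to zero when first $t\to\infty$ and then $\zeta\to0$.*

As the crown grows downward, $p_t$ is a bounded martingale. Its limit satisfies $E[2p_\infty(1-p_\infty)]=d_*$. Hence the event $0<p_\infty<1$ has some probability $l>0$.

If $j$ of the three inputs of a node are live, the node is live with probability $1-2^{1-2^j}$. Let $\chi(p)$ be the mean of this quantity when $j$ is binomial with parameters $3$ and $p$. Then $l_t=\chi^t(1)$, and the same recursion applied to $p_\infty$ gives $l=\chi(l)$. The function $\chi$ is increasing and strictly concave, with $\chi(0)=0$, so it has only one positive fixed point. Thus $l_t\downarrow l$. Together with $p_t\to p_\infty$, this gives the second assertion.

*Counting faults.* Let $Z$ count the constant crowns that disagree with their observed outputs. The reduction can compute $Z$. Each of these trees must contain a fault, and a fault at its output suffices. As in (8), it is enough to show that the least number of faults differs from $Z+\mathrm{vc}$ by $O(\beta n)$ in mean.

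Call an edge bad if all its live trees agree with the evidence when evaluated without any faults. Given everything else, each output takes either value with probability at least $\delta$. An edge is therefore bad with probability at most $(1-\delta l)^R$, which is below $\beta$ for large $R$. Any other edge requires a fault in one of its blocks or live trees. This gives the lower bound.

For the upper bound, assign edges to a smallest cover and process it as in Theorem 2. At $v$, seek one move that makes every live tree on the assigned edges agree with the evidence. The $M$ candidate root configurations are independent of the tables of these trees. There are at most $B=\Delta_0R$ such trees.

By Fact 2, choose $\zeta$ so that, for all large $t$, every live one has $p_t\in[\zeta,1-\zeta]$, except with total probability at most $\beta/R$. Condition on such crowns and fix a desired output for each live tree. Every move produces these outputs with the same probability, which is at least $\zeta^B$. The trees are independent, so the covariance of the successes of two moves is at most the sum of the corresponding covariances in Fact 1.

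Apply Chebyshev's inequality, take a union bound over the desired outputs, and average over the crowns. The probability that some pattern of outputs is unattainable is at most
$$\beta/R+2^B\left(\frac1{M\zeta^B}+\frac{o(1)}{\zeta^{2B}}\right)\qquad(t\to\infty).$$
Choosing first $M$ and then $t$ makes this at most $2\beta/R$. The union bound covers the actual evidence, however it depends on the tables. A failure costs at most $B$ faults at outputs, and the upper bound follows. ∎

### 3.4 BEARING ON PRACTICAL MODELS

These theorems concern worst-case graphs. They do not say that a network with a random graph, or any particular applied network, is hard. The gadgets have constant size, but the constants are very large. What the theorems exclude, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, is a general guarantee based only on typical numbers, typical cases and bounded degree.

Parts (b) and (c) of Theorem 1 need $\eta>0$. At $\eta=0$ we have $V'=V$ in Lemma 2, and the noise cannot be separated from the reward. There is also a general obstacle. Inverting the procedure that generates the evidence yields posterior samples (Impagliazzo & Luby, 1989). Proving (c) at $\eta=0$ would therefore derive one-way functions with auxiliary input from $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The next section treats $\eta=0$ under a stronger assumption.

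## 4 EXAMPLE: A SINGLE DOMINANT STATE

The most favorable situation for search is one in which a single state holds nearly all the mass. Even then, finding it can be as hard as finding a planted clique.

In the *partite planted clique problem* there are $r$ groups of $q$ vertices. Vertices in different groups are joined independently with probability $p$. One vertex is then chosen uniformly from each group, and the chosen vertices are made into a clique. The task is to find them. For fixed $p$ and $r=\lceil C\ln q\rceil$, the conjecture that this cannot be done in polynomial time with probability bounded away from zero is a form of the planted clique conjecture (see Brennan & Bresler, 2020).

**Theorem 4** *Let $\nu$ be admissible, let $\eta=0$, and fix a rational $p$ with $0<p<\min(a_0,a_1)$. For every sufficiently large $C$ there are two-layer designs, indexed by $q$, with $O(\ln^2q)$ nodes and $O(\ln q)$ parents per node, such that:*

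*(a) The posterior probability of the true state tends to one in probability.*

*(b) An algorithm that finds this state with probability at least $4/5$ in time polynomial in $q$ gives a polynomial-time algorithm for the partite planted clique problem, with $r=\lceil C\ln q\rceil$ and success probability at least $4/5-o(1)$.*

By (a), estimating the posteriors of all the roots within any constant below $1/2$ would also find the state.

*Proof.* Use $r$ blocks of $L$ roots, with one observed leaf for each pair of blocks. Choose $L=O(\ln q)$ so that $(EQ)^L\le q^{-3}$, where $Q=\theta^2+(1-\theta)^2$.

(a) Let $\mu=\sum_i\big(E\sqrt{\theta(i)}\big)^2$. By Jensen's inequality, $\mu<1$. An assignment $x$ that differs from $x^*$ in $j$ blocks selects unused rows in at least $j(r-1)/2$ leaves. By (1), each of these leaves contributes a factor $\mu$ to the mean of $\sqrt{\Pr(x,e)/\Pr(x^*,e)}$. Summing over the values of a changed block with prior $\pi$ contributes at most $E(\sum_z\sqrt{\pi(z)})^2\le2^L$. Therefore
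$$E\sum_{x\ne x^*}\sqrt{\frac{\Pr(x,e)}{\Pr(x^*,e)}}\le\big(1+2^L\mu^{(r-1)/2}\big)^r-1.$$
For large $C$ this tends to zero, which proves (a).

(b) Draw the root tables from $\nu$. Label each vertex of the given graph with an independent sample from the prior of the corresponding block. Labels within each group are distinct, except with probability at most $rq^2(EQ)^L=o(1)$.

For each leaf, draw a report $i$ with probability $a_i$. Draw the row indexed by the labels of two vertices with the following density relative to $\nu$:
$$\frac{\theta(i)}{a_i}\ \text{ if they are adjacent},\qquad \frac{1-p\,\theta(i)/a_i}{1-p}\ \text{ otherwise}.$$
Draw all other rows from $\nu$. Rejection sampling does this with total error $o(1)$, once the $a_i$ have been estimated to sufficient inverse-polynomial accuracy. This is an instance of the rejection kernels of Brennan et al. (2018).

Regard the labels of the planted vertices as the true values of the blocks. Each used row and its report then have law (1). Every other row has law $\nu$, independently. Up to total variation error $o(1)$, we have generated an instance of Section 2.1, and its true state identifies the clique. ∎

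## 5 CONCLUSION

Skewed joint distributions explain why a small fraction of the states may be enough to answer a query. They do not provide a way of finding those states. For every admissible law, a bounded-degree graph can make approximate explanation NP-hard on cases sampled from the model. An arbitrarily small rate of unmodeled reporting errors does the same for belief updating. In Theorem 2, the hardness comes from the very asymmetry that concentrates the mass.

Three questions remain open here. I do not know whether the uniform law gives NP-hardness with no evidence, or with evidence fixed in advance. I do not know whether three parents suffice for every admissible law. For belief updating with exactly sampled evidence, I have shown hardness only under the planted clique conjecture and with logarithmically many parents.
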